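\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}

\title{A Short Proof of Exponential Oversmoothing in\\
Attention-Based Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) oversmooths when its node representations become
indistinguishable with depth. Wu, Ajorlou, Wu and Jadbabaie proved that this happens
exponentially fast in attention-based GNNs whose activation either is the identity or
regularly shrinks some entry of every feature. Their proof expands the network over
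feature paths and treats the two cases separately, one of them through ergodicity and the
joint spectral radius. We derive both cases from one elementary lemma on an entrywise
matrix inequality. We apply it once to the absolute values of the features and once to
their pairwise differences. The proof takes about a page, quotes no result on matrix
products, and gives explicit constants. It also proves more: the identity can be replaced
by any $1$-Lipschitz activation in the class considered, so ReLU and LeakyReLU need no
hypothesis on the trajectory.
\end{abstract}

\section{Introduction}

Each layer of a message-passing GNN averages the representations of neighboring nodes.
Repeated averaging tends to erase the differences between nodes, an effect called
\emph{oversmoothing}. For graph convolutions with suitably bounded weights, the differences
decay exponentially~\cite{oono,cai}. Graph attention~\cite{gat} lets the averaging
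coefficients depend on the representations, so the averaging matrices are asymmetric and
change from layer to layer. Wu, Ajorlou, Wu and Jadbabaie~\cite[Theorem~1]{wu} showed that
exponential oversmoothing occurs nonetheless.\footnote{We refer throughout to the revised
arXiv version of~\cite{wu}, whose Theorem~1 has a linear case and a nonlinear case with a
condition~$(\star)$.}

In this paper we give a short proof of their theorem. The mechanism is that if a nonnegative
quantity is repeatedly averaged, and regularly loses a fixed fraction of its value at some
site, then it decays at every site. In the nonlinear case, the sites are the nodes, the
quantity is $|X_{i\cdot}|$, and the activation causes the loss. In the linear case, the sites
are the \emph{pairs} of nodes, the quantity is $|X_{i\cdot}-X_{j\cdot}|$, and the loss is
automatic because this quantity vanishes when $i=j$.

\medskip
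\noindent\textbf{Our contributions are the following.}
\begin{itemize}
\item We prove both cases of~\cite[Theorem~1]{wu} by a single induction. It needs no path
expansion, projected dynamics, ergodicity criterion or joint spectral radius.
\item The same proof extends the linear case to $1$-Lipschitz activations. This removes the
condition that~\cite{wu} imposes on the trajectories of ReLU and LeakyReLU networks.
\item As a supplement, we give a short proof of the companion result~\cite[Theorem~2]{wu}
on substochastic weights.
\end{itemize}

\section{Related Work}

\paragraph{Oversmoothing in attention-based models}
The closest work is~\cite{wu}, and we keep two of its ideas. One is that bounded
trajectories make long products of attention matrices uniformly positive (Lemmas~1, 2
and~9 there). The other is that such a product spreads a loss at one node to all nodes
(Lemma~10 there). We prove both in the form we need.

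The later arguments we know of cover only part of the theorem or change its hypotheses.
Wu et al.~\cite{masks} obtain an explicit rate for attention without an activation, on
directed graphs with self-loops. Roth and Liebig~\cite{roth} treat linear layers and rely
on the ergodicity result of~\cite{wu}. Zhang et al.~\cite{zhang} give a simple proof of
oversmoothing for $1$-Lipschitz activations under the hypothesis
$\prod_t\|(I-\1\1^\top/N)P^{(t)}\|_2\|W^{(t)}\|_2=0$, in the notation below. This hypothesis
supplies the contraction directly, and it does not follow from the assumptions
of~\cite{wu}.\footnote{Take uniform attention on a triangle and
$W^{(t)}=\left(\begin{smallmatrix}1&2\\0&0\end{smallmatrix}\right)$, which is idempotent.
Every factor equals $\sqrt5/2>1$.}

\paragraph{Markov chains and averaging inequalities}
Using a lower bound on transition probabilities, and running two independent copies of a
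chain until they meet, are classical ideas associated with Doeblin~\cite{doeblin}; see
also~\cite{levin}. Our inequality for pairs of nodes is this coupling in matrix form.
Doeblin--Dobrushin contraction has been applied to GNNs without activations~\cite{zhao}
and to attention rollout~\cite{biccari}. Replacing an averaging equation by an inequality,
in particular one for absolute values, is an established technique in consensus
theory~\cite{modulus,rai}. Our contribution is to combine these ideas in one estimate that
handles the weights, the activation and both cases of the theorem.

\section{Problem Setup}

\subsection{Notations}
Let $[n]=\{1,\dots,n\}$, and let $\1$ be the all-one column vector of the size required by
the context. Absolute values of matrices and inequalities between matrices are entrywise.
We write $A_{i\cdot}$ for row $i$ of $A$, $\|A\|_F$ for its Frobenius norm, and
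$\|A\|_{\max}=\max_{i,j}|A_{ij}|$. A square matrix $S$ is row-stochastic if $S\ge0$ and
$S\1=\1$. The Kronecker square $P\otimes P$ has entry $P_{ik}P_{jl}$ in row $(i,j)$ and
column $(k,l)$.

\subsection{Attention-based GNNs}
Let $\cG$ be an undirected graph on $[N]$, possibly with self-loops, and let $\cN_i$ be the
set of neighbors of $i$. The network of~\cite{wu} is specified by an input
$X^{(0)}\in\R^{N\times d}$, weights $W^{(t)}\in\R^{d\times d}$, an attention function
$\Psi:\R^d\times\R^d\to\R$, and an activation $\sigma:\R\to\R$ applied entrywise. Layer
$t\ge0$ computes
\begin{equation}
Y^{(t)}=P^{(t)}X^{(t)}W^{(t)},\qquad X^{(t+1)}=\sigma(Y^{(t)}).
\end{equation}
The row-stochastic matrix $P^{(t)}$ vanishes off the edges of $\cG$, and for $j\in\cN_i$,
\[
P^{(t)}_{ij}=\frac{\exp(e^{(t)}_{ij})}{\sum_{k\in\cN_i}\exp(e^{(t)}_{ik})},\qquad
e^{(t)}_{ij}=\Psi\big((X^{(t)}W^{(t)})_{i\cdot},(X^{(t)}W^{(t)})_{j\cdot}\big).
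\]

\subsection{Measure of oversmoothing}
As in~\cite{wu}, we measure the distance of the rows from their mean:
\[
\mu(X)=\|X-\1\gamma_X\|_F,\qquad \gamma_X=\1^\top X/N.
\]
Oversmoothing is \emph{exponential} if $\mu(X^{(t)})\le C_1q^t$ for some $C_1>0$ and $q<1$
and all $t\ge0$.

\subsection{Assumptions}
The standing assumptions are those of~\cite{wu}.
\begin{itemize}
\item[\textbf{A1}] $\cG$ is connected and is not bipartite.
\item[\textbf{A2}] $\Psi$ is continuous.
\item[\textbf{A3}] The products $|W^{(0)}|\cdots|W^{(t)}|$ are bounded uniformly in $t$.
\item[\textbf{A4}] $\sigma(0)=0$, and $0\le\sigma(x)/x\le1$ whenever $x\ne0$.
\end{itemize}
The nonlinear case of the theorem has one further hypothesis.
\begin{itemize}
\item[$(\star)$] There are $K\in\N$ and $0<\delta<1$ such that each block
$\{mK,\dots,mK+K-1\}$, $m\ge0$, contains a layer $t$ at which every column $c$ has a row
$r$ with $|\sigma(Y^{(t)}_{rc})|\le\delta|Y^{(t)}_{rc}|$.
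\end{itemize}
This is the condition that the proof in~\cite{wu} uses: it concerns the entries to which
$\sigma$ is applied. The statement there is printed with $X^{(t)}$ in place of $Y^{(t)}$.
Proposition~\ref{prop:printed} settles that reading as well.

\section{Main Results}

Section~\ref{sec:ineq} puts both cases into the form of one inequality.
Section~\ref{sec:pos} records the one property of attention that we need, and
Section~\ref{sec:damp} states the decay lemma. The theorem follows in
Section~\ref{sec:main}. Its entire proof consists of Section~\ref{sec:ineq} and the three
short Appendices~\ref{app:pos}--\ref{app:main}.

\subsection{Attention-based GNNs as entrywise inequalities}\label{sec:ineq}

By \textbf{A4} and the triangle inequality,
\begin{equation}\label{eq:abs}
|X^{(t+1)}|\le|Y^{(t)}|\le P^{(t)}\,|X^{(t)}|\,|W^{(t)}|.
\end{equation}
Let $\Delta^{(t)}$ be the $N^2\times d$ matrix whose row $(i,j)$ is
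$|X^{(t)}_{i\cdot}-X^{(t)}_{j\cdot}|$. The rows of $P^{(t)}$ sum to one, so
$Y^{(t)}_{i\cdot}-Y^{(t)}_{j\cdot}
=\sum_{k,l}P^{(t)}_{ik}P^{(t)}_{jl}(X^{(t)}_{k\cdot}-X^{(t)}_{l\cdot})W^{(t)}$.
Hence, if $\sigma$ is $1$-Lipschitz,
\begin{equation}\label{eq:pairs}
\Delta^{(t+1)}\le(P^{(t)}\otimes P^{(t)})\,\Delta^{(t)}\,|W^{(t)}|.
\end{equation}
Both inequalities have the form
\begin{equation}\label{eq:Z}
Z^{(t+1)}\le S^{(t)}Z^{(t)}|W^{(t)}|,\qquad Z^{(t)}\ge0,\quad
S^{(t)}\text{ row-stochastic}.
\end{equation}
To account for the weights, define the row vectors $v^{(0)}=\1^\top$ and
$v^{(t+1)}=v^{(t)}|W^{(t)}|$. By \textbf{A3}, $M:=\sup_t\|v^{(t)}\|_{\max}$ is finite.
Since $S^{(t)}\1v^{(t)}|W^{(t)}|=\1v^{(t+1)}$, every solution of~\eqref{eq:Z} satisfies
\begin{equation}\label{eq:persist}
Z^{(t)}\le a\1v^{(t)}\quad\Longrightarrow\quad
Z^{(s)}\le a\1v^{(s)}\ \text{ for all }s\ge t.
\end{equation}
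The bound on the left holds at $t=0$ with $a=\|Z^{(0)}\|_{\max}$. We will show that the
scalar $a$ can be reduced by a fixed factor at regular intervals.

\subsection{Uniform positivity of products of aggregation operators}\label{sec:pos}

By~\eqref{eq:persist}, the inputs to $\Psi$ are bounded. Attention therefore gives every
edge a weight bounded away from zero, which leads to the following observation
of~\cite{wu}.

\begin{lemma}\label{lem:pos}
Under \textup{\textbf{A1}--\textbf{A4}}, there are $T\in\N$ and $0<\eta<1$ such that, for
every $t\ge0$, all entries of $P^{(t+T-1)}\cdots P^{(t)}$ are at least $\eta$.
\end{lemma}

\subsection{Decay from damping at one site}\label{sec:damp}

\begin{definition}
Let $0\le\delta<1$. Layer $t$ is \emph{$\delta$-damping} for a solution of~\eqref{eq:Z} if
every column $c$ has a row $r$ with
$Z^{(t+1)}_{rc}\le\delta\,(S^{(t)}Z^{(t)}|W^{(t)}|)_{rc}$.
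\end{definition}

The row may depend on the column. This causes no difficulty, because a positive matrix
passes a share of the loss to every row, wherever the loss occurred.

\begin{lemma}\label{lem:damp}
Assume \textup{\textbf{A3}} and~\eqref{eq:Z}. Suppose that all entries of every product
$S^{(t+T-1)}\cdots S^{(t)}$ are at least $\eta\in(0,1)$, and that any $L$ consecutive
layers include a $\delta$-damping one. Then for all $t\ge0$,
\[
\|Z^{(t)}\|_{\max}\le M\|Z^{(0)}\|_{\max}\,\theta^{\lfloor t/(L+T)\rfloor},
\qquad\theta=1-(1-\delta)\eta.
\]
\end{lemma}

\subsection{Main Theorems}\label{sec:main}

Every layer is $0$-damping for~\eqref{eq:pairs}, since the rows $(i,i)$ vanish. Condition
$(\star)$ provides damping layers for~\eqref{eq:abs}. Lemma~\ref{lem:damp} thus gives the
following result, which contains~\cite[Theorem~1]{wu}.

\begin{theorem}\label{thm:main}
Assume \textup{\textbf{A1}--\textbf{A4}}, and take $T$ and $\eta$ from
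Lemma~\ref{lem:pos}. Suppose that either
\begin{itemize}
\item[\textup{(i)}] $\sigma$ is the identity or, more generally, is $1$-Lipschitz; set
$\theta=1-\eta^2$ and $p=T+1$; or
\item[\textup{(ii)}] $(\star)$ holds; set $\theta=1-(1-\delta)\eta$ and $p=T+2K$.
\end{itemize}
Then for all $t\ge0$,
\[
\mu(X^{(t)})\le2M\sqrt{Nd}\,\|X^{(0)}\|_{\max}\,\theta^{\lfloor t/p\rfloor}.
\]
In particular, $\mu(X^{(t)})\le C_1q^t$ with $q=\theta^{1/p}<1$ and some $C_1>0$.
\end{theorem}

\begin{remark}
Case (i) covers ReLU and $\tanh$, as well as LeakyReLU and ELU with parameter in $[0,1]$.
For GELU and SiLU, the ratio $\sigma(x)/x$ stays away from $1$ on bounded sets, so
$(\star)$ holds with $K=1$, as noted in~\cite{wu}. Thus none of these activations needs a
hypothesis on the trajectory.
\end{remark}

\begin{remark}
\textbf{A1}--\textbf{A4} alone do not suffice, as a variant of the example
in~\cite[Remark~3]{wu} shows. On a triangle without self-loops, take $\Psi=0$,
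$W^{(t)}=\left(\begin{smallmatrix}1/2&0\\1/2&1\end{smallmatrix}\right)$, and any $\sigma$
satisfying \textbf{A4} with $\sigma(1/2)=1/2$, $\sigma(5/8)=0$ and $\sigma(1)=1$. The
matrix with columns $(1/2,0,0)^\top$ and $\1$ is then a fixed point.
\end{remark}

Let $(\star_X)$ denote $(\star)$ with $X^{(t)}$ in place of $Y^{(t)}$. The next statement
shows that Theorem~\ref{thm:main} covers this literal reading of~\cite{wu} for all locally
Lipschitz activations. It also shows that for general activations the literal reading is
false, so the hypothesis has to be read as $(\star)$.

\begin{proposition}\label{prop:printed}
Assume \textup{\textbf{A1}--\textbf{A4}}. If $\sigma$ is Lipschitz on bounded intervals,
then $(\star_X)$ implies $(\star)$, with other constants. If $\sigma$ is only continuous,
then $(\star_X)$ need not imply exponential oversmoothing.
\end{proposition}

The companion theorem of~\cite{wu} asks nothing of $\sigma$ beyond \textbf{A4} and
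restricts the weights instead.
\begin{itemize}
\item[\textbf{A3$'$}] Each $W^{(t)}$ is nonnegative with column sums at most $1$. For some
$0<\xi<1$ and all $t,i,j$, we have $W^{(t)}_{ii}\ge\xi$, and $W^{(t)}_{ij}>0$ implies
$W^{(t)}_{ij},W^{(t)}_{ji}\ge\xi$.
\end{itemize}
Applying an inequality of the form~\eqref{eq:Z} to the positive and negative parts of
$X^{(t)}$ recovers~\cite[Theorem~2]{wu}, with a somewhat stronger conclusion.

\begin{theorem}\label{thm:second}
Under \textup{\textbf{A1}}, \textup{\textbf{A2}}, \textup{\textbf{A3$'$}} and
\textup{\textbf{A4}}, we have $\sum_{t\ge0}\mu(X^{(t)})<\infty$. In particular,
$\mu(X^{(t)})\to0$.
\end{theorem}

\subsection{Comparison with the original proof}

The proof in~\cite{wu} writes each column of $X^{(t)}$ as a sum over $d^t$ feature paths,
each with its own product of diagonal and stochastic matrices. In the nonlinear case, it
bounds these products in the $\infty$-norm and sums the bounds. In the linear case, it
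projects onto $\1^\perp$ and quotes two results: an ergodicity criterion based on the
Birkhoff contraction coefficient, and a characterization of the sets of matrices with joint
spectral radius below one. Here~\eqref{eq:persist} replaces the path expansion, and
Lemma~\ref{lem:damp} replaces both arguments.

We do not claim a better rate. In the linear case, the proof in~\cite{wu} allows any $q<1$
above the joint spectral radius $\rho$ of the row-stochastic matrices on $\cG$ with edge
weights at least $\epsilon$, acting modulo constant vectors. Here $\epsilon$ is the lower
bound on attention found in Appendix~\ref{app:pos}. That such $q$ are admissible follows
from the definition of $\rho$, \textbf{A3}, and
$X^{(t)}=P^{(t-1)}\cdots P^{(0)}X^{(0)}W^{(0)}\cdots W^{(t-1)}$. The substance is that
$\rho<1$, and our argument gives this too. With $d=1$ and $W^{(t)}=1$, the proof of case
(i) applies with the same constants to every sequence of such matrices, so
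$\rho\le(1-\epsilon^{2T})^{1/(T+1)}$.

\section{Conclusion}

The linear and nonlinear cases of exponential oversmoothing are instances of one estimate,
applied to pairs of nodes and to single nodes. The estimate uses attention only through a
lower bound on the edge weights. Our constants are worst-case ones, and finding sharp rates
for particular graphs and activations would require a finer analysis.

\begin{thebibliography}{99}

\bibitem{biccari} U.~Biccari, Q.~Huang and E.~Zuazua.
Interior interpretability with attention rollout: contraction and propagation profiles in
Transformers. arXiv:2607.22367, 2026.

\bibitem{cai} C.~Cai and Y.~Wang.
A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.

\bibitem{doeblin} W.~Doeblin.
Expos\'e de la th\'eorie des cha\^ines simples constantes de Markov \`a un nombre fini
d'\'etats. \emph{Revue Math\'ematique de l'Union Interbalkanique}, 2:77--105, 1938.

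\bibitem{levin} D.~A. Levin and Y.~Peres.
\emph{Markov Chains and Mixing Times}. Second edition, American Mathematical Society, 2017.

\bibitem{lorenz} J.~Lorenz.
A stabilization theorem for dynamics of continuous opinions.
\emph{Physica A}, 355:217--223, 2005.

\bibitem{oono} K.~Oono and T.~Suzuki.
Graph neural networks exponentially lose expressive power for node classification.
In \emph{ICLR}, 2020.

\bibitem{rai} A.~V. Proskurnikov, G.~Calafiore and M.~Cao.
Recurrent averaging inequalities in multi-agent control and social dynamics modeling.
arXiv:1910.14465, 2019.

\bibitem{modulus} A.~V. Proskurnikov and M.~Cao.
Modulus consensus in discrete-time signed networks and properties of special recurrent
inequalities. arXiv:1703.06853, 2017.

\bibitem{roth} A.~Roth and T.~Liebig.
Rank collapse causes over-smoothing and over-correlation in graph neural networks.
arXiv:2308.16800, 2023.

\bibitem{touri} B.~Touri and A.~Nedi\'c.
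Product of random stochastic matrices. arXiv:1110.1751, 2011.

\bibitem{gat} P.~Veli\v{c}kovi\'c, G.~Cucurull, A.~Casanova, A.~Romero, P.~Li\`o and
Y.~Bengio. Graph attention networks. In \emph{ICLR}, 2018.

\bibitem{masks} X.~Wu, A.~Ajorlou, Y.~Wang, S.~Jegelka and A.~Jadbabaie.
On the role of attention masks and LayerNorm in transformers.
In \emph{NeurIPS}, 2024. arXiv:2405.18781.

\bibitem{wu} X.~Wu, A.~Ajorlou, Z.~Wu and A.~Jadbabaie.
Demystifying oversmoothing in attention-based graph neural networks.
In \emph{NeurIPS}, 2023. Revised version at arXiv:2305.16102.

\bibitem{zhang} K.~Zhang, P.~Deidda, D.~Higham and F.~Tudisco.
Are we measuring oversmoothing in graph neural networks correctly?
In \emph{ICLR}, 2026. arXiv:2502.04591.

\bibitem{zhao} W.~Zhao, C.~Wang, C.~Han and T.~Guo.
Comprehensive analysis of over-smoothing in graph neural networks from Markov chains
perspective. arXiv:2211.06605, 2022.

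\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:pos}}\label{app:pos}

Let $a=\|X^{(0)}\|_{\max}$. By~\eqref{eq:abs} and~\eqref{eq:persist},
$|X^{(t)}|\le a\1v^{(t)}$, and hence $|X^{(t)}W^{(t)}|\le a\1v^{(t+1)}$. Both arguments of
$\Psi$ thus stay in the compact cube $[-aM,aM]^d$. By \textbf{A2}, there is $H>0$ with
$|e^{(t)}_{ij}|\le H$ for all layers and edges. So
$P^{(t)}_{ij}\ge\epsilon:=\exp(-2H)/N$ on every edge.

By \textbf{A1}, any two nodes, equal or not, are joined by walks of both parities: pass
through a vertex of an odd cycle, and either go around the cycle or not. A walk can be
lengthened by two by crossing an edge and returning. So for some $T\ge1$, any two nodes are
joined by a walk of length exactly $T$. This walk contributes at least $\eta:=\epsilon^T$
to the corresponding entry of $P^{(t+T-1)}\cdots P^{(t)}$. \qed

\section{Proof of Lemma~\ref{lem:damp}}\label{app:damp}

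Suppose that $Z^{(t)}\le a\1v^{(t)}$. Choose $s$ with $t<s\le t+L$ such that layer $s-1$
is $\delta$-damping. By~\eqref{eq:persist},
\[
Z^{(s)}\le S^{(s-1)}Z^{(s-1)}|W^{(s-1)}|\le a\1v^{(s)}.
\]
So in column $c$ of $Z^{(s)}$, all entries are at most $av^{(s)}_c$, and one is at most
$\delta av^{(s)}_c$. Every row of the row-stochastic matrix $Q=S^{(s+T-1)}\cdots S^{(s)}$
gives that entry weight at least $\eta$. Therefore $QZ^{(s)}\le\theta a\1v^{(s)}$.
Applying~\eqref{eq:Z} $T$ times, we get
\[
Z^{(s+T)}\le QZ^{(s)}\,|W^{(s)}|\cdots|W^{(s+T-1)}|\le\theta a\1v^{(s+T)}.
\]
By~\eqref{eq:persist}, we may thus replace $a$ by $\theta a$ at all times from $t+L+T$ on.
Starting from $t=0$ and $a=\|Z^{(0)}\|_{\max}$, induction gives
$Z^{(t)}\le\theta^{\lfloor t/(L+T)\rfloor}\|Z^{(0)}\|_{\max}\1v^{(t)}$ for all $t$.
Finally, the entries of $v^{(t)}$ are at most $M$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

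\paragraph{Case (i)}
Apply Lemma~\ref{lem:damp} to~\eqref{eq:pairs}. A product of Kronecker squares is the
Kronecker square of the product, so by Lemma~\ref{lem:pos} the positivity hypothesis holds
with $\eta^2$. Row $(1,1)$ of $\Delta^{(t)}$ is always zero, so we can take $\delta=0$ and
$L=1$. Each entry of $X^{(t)}-\1\gamma_{X^{(t)}}$ is an average of differences
$X^{(t)}_{ic}-X^{(t)}_{jc}$, so $\mu(X^{(t)})\le\sqrt{Nd}\,\|\Delta^{(t)}\|_{\max}$. The
bound follows because $\|\Delta^{(0)}\|_{\max}\le2\|X^{(0)}\|_{\max}$.

\paragraph{Case (ii)}
Apply Lemma~\ref{lem:damp} to~\eqref{eq:abs}, with positivity given by
Lemma~\ref{lem:pos}. The layers in $(\star)$ are $\delta$-damping by the second inequality
in~\eqref{eq:abs}. Any $2K$ consecutive layers contain a full block, so we can take $L=2K$.
The bound follows because $\mu(X)\le\|X\|_F\le\sqrt{Nd}\,\|X\|_{\max}$.

\medskip\noindent
In both cases, $\theta^{\lfloor t/p\rfloor}\le\theta^{-1}q^t$ gives the last assertion. \qed

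\section{Proof of Proposition~\ref{prop:printed}}

\paragraph{Locally Lipschitz activations}
By Appendix~\ref{app:pos}, all entries of $X^{(t)}$ and $Y^{(t)}$ lie in $[-aM,aM]$. Let
$\Lambda>0$ be a Lipschitz constant of $\sigma$ on this interval. Suppose that $t\ge1$ and
that $x=X^{(t)}_{rc}$ satisfies $|\sigma(x)|\le\delta|x|$. Put $y=Y^{(t-1)}_{rc}$. Then
$x=\sigma(y)$ lies between $0$ and $y$ by \textbf{A4}, so
\[
(1-\delta)|x|\le|x-\sigma(x)|=|\sigma(y)-\sigma(x)|\le\Lambda(|y|-|x|).
\]
Hence $|\sigma(y)|\le\delta'|y|$, where $\delta'=\Lambda/(\Lambda+1-\delta)<1$. If $t$ is
the layer that $(\star_X)$ provides in $\{(2m+1)K,\dots,(2m+2)K-1\}$, then $t-1$ lies in
$\{2mK,\dots,2mK+2K-1\}$. So $(\star)$ holds with constants $2K$ and $\delta'$.

\paragraph{A continuous counterexample}
Take a triangle without self-loops, $d=1$, $W^{(t)}=1$ and $\Psi=0$. The attention matrix
$P$ then replaces each entry of a vector by the mean of the other two. Put
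\[
x^{(t)}=\Big(\frac1{3t+1},\frac1{3t+2},\frac1{3t+3}\Big)^\top,\qquad y^{(t)}=Px^{(t)}.
\]
The entries of $y^{(t)}$ are distinct and lie strictly between $1/(3t+3)$ and $1/(3t+1)$.
None equals $1/(3t+2)$, since $1/x$ is strictly convex. The numbers $x^{(t)}_i$ and
$y^{(t)}_i$ are therefore all distinct, and they accumulate only at $0$.

Set $\sigma(x^{(t)}_i)=0$ and $\sigma(y^{(t)}_i)=x^{(t+1)}_i$, interpolate linearly between
consecutive points, and let $\sigma=0$ outside $(0,1]$. Since $x^{(t+1)}_i<y^{(t)}_i$, we
have $0\le\sigma(x)\le x$ for $x\ge0$. So $\sigma$ is continuous and satisfies \textbf{A4}.
The sequence $X^{(t)}=x^{(t)}$ is a trajectory of the network, and it satisfies $(\star_X)$
because $\sigma(X^{(t)})=0$. However,
\[
\mu(X^{(t)})\ge\frac{x^{(t)}_1-x^{(t)}_3}{2}=\frac1{(3t+1)(3t+3)},
\]
which does not decay exponentially. \qed

\section{Proof of Theorem~\ref{thm:second}}

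\textbf{A3$'$} implies \textbf{A3}, so Lemma~\ref{lem:pos} applies. Obtain $U^{(t)}$ from
$W^{(t)}$ by increasing the diagonal until every column sums to one. Fix a sign and let
$Z^{(t)}=\max(\pm X^{(t)},0)$. By \textbf{A4} and $0\le W^{(t)}\le U^{(t)}$, we have
$Z^{(t+1)}\le P^{(t)}Z^{(t)}U^{(t)}$.

Let $u^{(t)}$ be the row vector of column maxima of $Z^{(t)}$, and let $g^{(t)}$ be the row
vector of column ranges (maximum minus minimum). Every row of $P^{(t+T-1)}\cdots P^{(t)}$
gives weight at least $\eta$ to the minimum of each column, so
\begin{equation}\label{eq:drop}
u^{(t+T)}\le(u^{(t)}-\eta g^{(t)})\,U^{(t)}\cdots U^{(t+T-1)}.
\end{equation}

Fix $n\ge T$, and put $\pi^{(t)}=U^{(t)}\cdots U^{(n-1)}\1$ for $0\le t\le n$. The entries
of $\pi^{(t)}$ sum to $d$. We claim that each is at least $\xi^{d-1}$. Bounds of this kind,
and the use of such vectors as weights, come from consensus theory~\cite{lorenz,touri}.

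To prove the claim, start with the $c$th unit row vector $x$ and multiply it on the right
by $U^{(t)},\dots,U^{(n-1)}$ in turn. We maintain a nonempty set $I\subseteq[d]$ on which
$x\ge\xi^{|I|-1}$, beginning with $I=\{c\}$. Let $U$ be the next factor.
\begin{itemize}
\item If $U_{ij}=0$ for all $i\notin I$ and $j\in I$, then the entries of $xU$ on $I$ are
averages of the entries of $x$ on $I$. We keep $I$.
\item Otherwise, \textbf{A3$'$} gives $U_{ji}\ge\xi$ for some $j\in I$ and $i\notin I$.
Then $(xU)_i\ge\xi x_j$, and $(xU)_k\ge\xi x_k$ for all $k\in I$. We add $i$ to $I$.
\end{itemize}
At the end, $\pi^{(t)}_c=x\1\ge\xi^{d-1}$, as claimed.

Multiplying~\eqref{eq:drop} on the right by $\pi^{(t+T)}$ gives
$\eta g^{(t)}\pi^{(t)}\le u^{(t)}\pi^{(t)}-u^{(t+T)}\pi^{(t+T)}$ for $t\le n-T$. Since
$0\le u^{(t)}\le\|X^{(0)}\|_{\max}\1^\top$, summing over $t$ yields
\[
\eta\,\xi^{d-1}\sum_{t=0}^{n-T}g^{(t)}\1\le\sum_{t=0}^{T-1}u^{(t)}\pi^{(t)}
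\le Td\,\|X^{(0)}\|_{\max}.
\]
As $n$ is arbitrary, $\sum_t g^{(t)}\1$ is finite for both signs. The range of a column of
$X^{(t)}$ is at most the sum of the ranges of its positive and negative parts. Moreover,
$\mu(X^{(t)})$ is at most $\sqrt N$ times the sum of the column ranges of $X^{(t)}$. Hence
$\sum_t\mu(X^{(t)})<\infty$. \qed

\end{document}
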